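# A Sharp Dimension Limit for Consistent Variable Selection With Gaussian Predictors and Regularly Varying Infinite-Variance Errors

Claude

*Autonomous unpublished manuscript*

When the number $p$ of predictors is fixed, the LAD-lasso selects the true regression model consistently with no moment condition on the errors. We determine how large $p$ can be. The predictors are independent standard normal variables, and the error tail $\bar F(x)=P(|\epsilon|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. Consistency is required uniformly over all coefficient vectors, sparse or not, whose nonzero entries are at least $b$ in absolute value. We find a sharp threshold at $n-p=C_\alpha n\bar F(b\sqrt n)\log n$, with $C_\alpha$ explicit. Below it by any fixed factor, the worst-case success probability of every procedure tends to 0. Above it by any fixed factor, the LAD-lasso has the oracle property under a new tuning rule, which uses $b$ but requires neither the error law nor a subset search. Thresholding an equivariant estimator cannot reach this limit.

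KEY WORDS: Heavy tails; LAD-lasso; Minimax lower bound; Oracle property.

## 1. INTRODUCTION

Wang, Li, and Jiang (2007) added a weighted lasso penalty to the least absolute deviation (LAD) criterion. For a fixed number $p$ of predictors, their *LAD-lasso* identifies the true model and matches the LAD estimator fitted to that model. The result needs no error moments, and any number of the predictors may be significant. It is natural to ask how far $p$ can grow while both features are kept.

Existing high-dimensional theory for penalized LAD gives up the second feature. Belloni and Chernozhukov (2011), Wang (2013), and Fan, Fan, and Barut (2014) allow $p$ to exceed the sample size $n$, but the true model must be small. Another line of work computes the error of robust estimators when $p$ is proportional to $n$ (El Karoui et al. 2013; Adomaityte et al. 2023; Agiropoulos 2026). It does not give limits for selection.

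Limits that apply to all selection procedures have been obtained mainly under normal errors (Wang, Wainwright, and Ramchandran 2010; Butucea et al. 2018; Ndaoud and Tsybakov 2020; Roy, Tewari, and Zhu 2022). Such bounds cannot show the cost of heavy tails in our problem, because under normal errors, thresholded least squares already succeeds when $n-p$ is a large multiple of $\log n$. For a sequence model with Pareto errors, Gao and Stoev (2020) found that thresholding has no sharp phase transition.

The closest work comes from compressed sensing, because the residuals are $n-p$ linear measurements of the error vector (Candès and Tao 2005). Donoho et al. (2011) found the exact risk of $\ell_1$ decoding over weak $\ell_\alpha$ balls. Reeves, Xu, and Zadik (2019) and Luneau, Barbier, and Macris (2020) found sharp limits for all decoders of discrete sparse signals. These results concern average squared error. Exact selection is decided by rare errors in single coordinates, so it requires finer control of the posterior distribution.

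In this article we find the exact limit for independent standard normal predictors and regularly varying errors of infinite variance. With standard Cauchy errors and minimum signal size $b$, for example, the critical dimension is
$$p=n-\{1+o(1)\}\frac{4}{\pi b}\sqrt n\,\log n .$$
Beyond it no procedure is uniformly consistent, and short of it a suitably tuned LAD-lasso is. We know of no earlier result giving even the order of this threshold. Its constant is strictly better than the one obtained by thresholding the best equivariant estimator.

Section 2 states the lower bounds and the tuning rule. Section 3 gives examples, and Section 4 discusses the scope of the results. All proofs are in the Appendixes.

## 2. THE LIMIT OF CONSISTENT SELECTION

### 2.1 The Model and the Threshold

Let $y=X\beta+\epsilon$, where $X$ is $n\times p$ with rows $x_i'$, and let $S=\{j:\beta_j\ne0\}$ be the true model. The LAD-lasso minimizes
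$$Q(\beta)=\sum_{i=1}^n|y_i-x_i'\beta|+n\sum_{j=1}^p\lambda_j|\beta_j|.$$
The following conditions are in force throughout.

*Assumption A.* The errors are iid from a fixed law that has a continuous positive density near 0. The tail $\bar F(x)=P(|\epsilon_1|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$.

*Assumption B.* The entries of $X$ are iid $\mathrm N(0,1)$ and independent of $\epsilon$.

Fix $b>0$, and let $\Theta(b)=\{\beta:|\beta_j|\ge b\text{ for all }j\in S\}$. Write $m=n-p$ for the residual degrees of freedom. Their critical value will be
$$m_n=C_\alpha\,n\bar F(b\sqrt n)\log n,\qquad C_\alpha=\alpha2^\alpha\Big(\frac{\alpha}{2-\alpha}\Big)^{1-\alpha/2}.\tag{1}$$

Suppose that $m=o(n)$ and $m/m_n\to\kappa\in(0,\infty]$. Put
$$a=2/\alpha-1,\qquad L=\log(n/m),\qquad k=m/(2L),$$
choose $t$ with $n\bar F(t)\sim ak$, and put $\sigma=t\sqrt k$ and $\tau=\sigma/\sqrt m$. Informally, errors larger than $t$ can be detected. The remaining errors have norm about $\sigma$ and cause an estimation error of norm about $\tau$. The constant in (1) is chosen so that
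$$2\tau\sqrt{2(\log m)/n}\to\kappa^{-1/\alpha}b.\tag{2}$$
Indeed, for finite $\kappa$ we have $L\sim(\alpha/2)\log n$ and $\log m\sim aL$. Hence $t\sim(a\kappa C_\alpha/\alpha)^{-1/\alpha}b\sqrt n$, and the left side of (2) is asymptotic to $2t\sqrt{a/n}$. The case $\kappa=\infty$ follows because $\tau$ varies regularly in $n/m$ with index $1/\alpha$.

### 2.2 Lower Bounds

Let $\xi$ be the vector with entries $\epsilon_i1\{|\epsilon_i|\le t\}$. Our first result says that the residuals reveal very little about $\xi$, even if all larger errors are disclosed.

*Lemma 1* (Undetectable errors). Let $m/m_n\to\kappa\in(0,\infty)$. There are sets $\Omega_n$ with $P(\xi\in\Omega_n)\to1$, on which $\|\xi\|/\sigma\to1$ uniformly, that have the following property. Fix a value of $\epsilon-\xi$ given which $\Omega_n$ has probability at least $1/2$. Let $\mu$ be the law of $\xi$ given this value and $\xi\in\Omega_n$. Draw $\xi$ from $\mu$, and let $P_V$ project onto an independent, uniformly distributed subspace $V$ of dimension $\{1+o(1)\}m$. Let $\hat\mu$ be the law of $\xi$ given $(V,P_V\xi)$, and define
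$$\mathcal E_\delta=\iint\Big(1+\frac{\sigma}{\|\xi_1-\xi_2\|}\Big)1\{|\xi_1'\xi_2|>\delta\sigma^2\}\,\hat\mu(d\xi_1)\hat\mu(d\xi_2).$$
For every $\delta>0$ there is $c>0$ such that $P(\mathcal E_\delta>e^{-cm})\le e^{-cm}$ for large $n$, uniformly in the fixed value.

Appendix B proves the lemma. It shows that even polynomially many posterior draws are nearly orthogonal. The singular weight also prevents the posterior from concentrating at fine scales. Both properties enter our main lower bound.

*Theorem 1* (Impossibility). If $\limsup(n-p)/m_n<1$, then
$$\sup_{\hat S}\ \inf_{\beta\in\Theta(b)}P_\beta(\hat S=S)\to0.$$
The supremum is over all selectors, including randomized ones that know $b$ and the error law.

The theorem is proved in Appendix C. It covers every tuning of the LAD-lasso and every best subset criterion. It also covers the Huber-type extension suggested by Wang et al. (2007), whatever its transition point.

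Call an estimator $\bar\beta$ *equivariant* if $\bar\beta(XO,y+Xw)=O'\{\bar\beta(X,y)+w\}$ for all vectors $w$ and orthogonal matrices $O$. Unpenalized least squares, LAD, and Huber regression are examples. Put
$$\kappa_\alpha=\{2/(2-\alpha)\}^{\alpha/2}>1.$$

*Theorem 2* (Thresholding falls short). Let $m/m_n\to\kappa\in(0,\kappa_\alpha)$, and let $\beta$ have $\lfloor p/2\rfloor$ entries equal to $b$ and the rest equal to 0. For every equivariant $\bar\beta$, with probability tending to 1, no set of the form $\{j:|\bar\beta_j|>h\}$ equals $S$.

Appendix D contains the proof. Thus a procedure that reaches $m_n$ must do more than rank the coefficients of an equivariant fit.

### 2.3 Tuning Parameter Estimation

Fix $\gamma\in(0,1/6)$. If $m>n/\log n$, first append independent standard normal columns to $X$ until $m=\lfloor n/\log n\rfloor$. These columns are used only for tuning. Let $V$ be the orthogonal complement of the column space of $X$, and put
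$$X^+=(X'X)^{-1}X',\qquad M=(n/m)P_V,\qquad \rho(u)=\sqrt{n/m}\,\|P_V(y-u)\|.$$
Let $H_h$ replace by 0 each coordinate whose absolute value is at most $h$.

*Step 1* (Pilot). Starting from $u_0=0$ and $h_0=0$, compute for $l=1,\dots,n$
$$h_l=\max\{h_{l-1}/2,\ (1+\gamma)\rho(u_{l-1})/\sqrt k\},\qquad u_l=H_{h_l}\{u_{l-1}+M(y-u_{l-1})\}.$$
Put $\tilde\beta=X^+(y-u_n)$ and $\hat\tau=\rho(u_n)/\sqrt m$.

*Step 2* (Correction). Define
$$\psi_j=\begin{cases}\operatorname{sgn}(\tilde\beta_j)&\text{if }\gamma b<|\tilde\beta_j|\le b/2,\\-\operatorname{sgn}(\tilde\beta_j)&\text{if }b/2<|\tilde\beta_j|<(1-\gamma)b,\\0&\text{otherwise,}\end{cases}$$
and let $N=\|\psi\|^2$. Let $\Pi$ project onto the eigenvectors of $X'X$ belonging to its $r=\lfloor m\sqrt{\log n}\rfloor$ smallest eigenvalues. Put
$$\check\beta=\begin{cases}\tilde\beta&\text{if }N\le m\log n,\\ \tilde\beta-\hat\tau\,\Pi\psi/\|\Pi\psi\|&\text{otherwise.}\end{cases}$$

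*Step 3* (Tuning). Take $\lambda_j=2$ if $|\check\beta_j|\le b/2$, and $\lambda_j=0$ otherwise.

The main cost is one singular value decomposition and $O(n)$ matrix–vector products. Step 1 is iterative hard thresholding (Blumensath and Davies 2009), applied to outliers as in She and Owen (2011), with a gradually lowered threshold as in Ndaoud (2020). Step 2 is related to the principal factor adjustment of Fan, Han, and Gu (2012).

*Lemma 2* (Pilot accuracy). If $m\le n/\log n$ and $\liminf m/m_n>0$, then $\|\tilde\beta-\beta\|/\tau$ and $\hat\tau/\tau$ both converge in probability to $(1+\gamma)^a$.

Appendix E gives the proof. The pilot is equivariant, so its largest coordinate error is asymptotic to $(1+\gamma)^a\tau\sqrt{2(\log n)/n}$. By (2), thresholding it at $b/2$ succeeds when $\kappa>\kappa_\alpha$ and $\gamma$ is small. Hence the constant in Theorem 2 is exact. Step 2 closes the remaining gap.

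*Theorem 3* (Oracle property). If $\liminf(n-p)/m_n>(1-6\gamma)^{-2}$, then the LAD-lasso with these tuning parameters coincides with the LAD estimator under the true model and has support $S$, with probability tending to 1 uniformly over $\Theta(b)$.

The proof occupies Appendix F; ties in LAD fitting are resolved by taking a basic solution. Because $\gamma$ can be arbitrarily small, Theorems 1 and 3 locate the threshold exactly.

The correction works because the pilot error lies almost entirely in the range of $\Pi$, whose dimension is only slightly larger than $m$. If few estimates fall well inside the gap between 0 and $\pm b$, then none has crossed its midpoint. If many do, they reveal the direction of the pilot error, which can then be subtracted. This is why (2) contains $\log m$ in place of the usual multiplicity factor $\log p$.

## 3. EXAMPLES

The $t$-distribution with $\alpha<2$ degrees of freedom satisfies Assumption A. Table 1 evaluates the constants in three cases.

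Table 1. Critical residual degrees of freedom for $t_\alpha$ errors

| $\alpha$ | Order of $m_n$ | $C_\alpha$ | $\kappa_\alpha$ |
|---|---|---|---|
| .5 | $n^{3/4}\log n$ | .310 | 1.075 |
| 1.0 | $n^{1/2}\log n$ | 2.000 | 1.414 |
| 1.5 | $n^{1/4}\log n$ | 5.584 | 2.828 |

For Cauchy errors, $\bar F(x)\sim2/(\pi x)$, so $m_n\sim4\sqrt n\log n/(\pi b)$. Thresholding the best equivariant estimator requires $\sqrt2$ times as many residual degrees of freedom.

## 4. CONCLUDING REMARKS

Under Assumptions A and B, the oracle property of the LAD-lasso extends to $p=n-\{1+o(1)\}m_n$, and no method is uniformly consistent beyond that point. Since $\alpha$ may be arbitrarily small, no condition $n-p\ge n^c$ with $c<1$ guarantees uniform consistency for all error laws.

The lower bound uses models with many large coefficients, so it does not conflict with results for sparse models. In Theorem 3 the tuning rule does the selecting, and we do not claim that the original rule of Wang et al. (2007) reaches the threshold. Correlated or nonnormal predictors, unknown $b$, and finite-sample performance are not treated here.

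## APPENDIX A: PRELIMINARY FACTS

The positive constants $c$ and $C$ may change from line to line. A uniform $m$-dimensional subspace $V$ will be represented as the row space of an $m\times n$ standard Gaussian matrix $A$, independent of the errors.

*Fact 1.* Let $G(x)=\sum_i\epsilon_i^21\{|\epsilon_i|\le x\}$. For fixed $x>0$,
$$\#\{i:|\epsilon_i|>xt\}/k\to_p ax^{-\alpha},\qquad G(xt)/\sigma^2\to_p x^{2-\alpha}.\tag{A.1}$$
The means converge by regular variation and Karamata's relation $\mathrm E[\epsilon_1^2;|\epsilon_1|\le x]\sim x^2\bar F(x)/a$ (Bingham, Goldie, and Teugels 1987). The variances are $O(1/k)$. Moreover,
$$\sup_{h\ge t/2}\big|G(h)/(kh^2)-(t/h)^\alpha\big|\to_p0.\tag{A.2}$$
On $[t/2,Kt]$ this follows from monotonicity. For $h>Kt$, use $G(h)/h^2\le\sum_i\min\{\epsilon_i^2/(Kt)^2,1\}$ and (A.1), and then let $K\to\infty$.

*Fact 2* (Davidson and Szarek 2001). If $d_1\ge d_2$, all singular values of a $d_1\times d_2$ standard Gaussian matrix lie within $\sqrt{d_2}+z$ of $\sqrt{d_1}$, with probability at least $1-2e^{-z^2/2}$.

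*Fact 3.* Let $V$ and $\Pi$ be as in Section 2.3, and let $d$ be conditionally independent of $X$ given $V$. Put $\Delta=X^+d$ and $d_0=d-P_Vd$. Then $(\Delta,\Pi)$ has the same law as $(O\Delta,O\Pi O')$ for every orthogonal $O$, and
$$\|\Delta\|=\{1+o_p(1)\}\|d_0\|/\sqrt m,\qquad\|\Delta-\Pi\Delta\|=O_p(\|d_0\|/\sqrt r).\tag{A.3}$$

To see this, condition on $(V,d)$. The law of $X$ is invariant under right rotations and under left rotations of $V^\perp$. The first invariance gives the symmetry. The second makes the coordinates of $d_0/\|d_0\|$ in the left singular basis uniform on the sphere and independent of the singular values. Hence $\|\Delta\|^2/\|d_0\|^2$ is distributed as a diagonal entry of $(X'X)^{-1}$, that is, as $1/\chi^2_{m+1}$.

Likewise, the mean of $\|\Delta-\Pi\Delta\|^2/\|d_0\|^2$ is $p^{-1}$ times the expected sum of the reciprocals of the $p-r$ largest eigenvalues of $X'X$. By interlacing, this sum is at most the trace of the inverse Gram matrix of $p-r$ columns. That trace has mean $(p-r)/(m+r-1)$.

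## APPENDIX B: PROOF OF LEMMA 1

We use a conditional two-sample calculation in the spirit of Reeves et al. (2019). Here $t\asymp\sqrt n$ and $k\log n\asymp m$. We take $\dim V=m$; a change of $o(m)$ in the dimension does not affect any of the conclusions below.

*The typical set.* Choose $t_0$ with $n\bar F(t_0)\sim k\sqrt L$, and let $T(\xi)=\{i:|\xi_i|>t_0\}$. Choose $c_0>0$ so that the error density is bounded on $[-2c_0,2c_0]$. Let $\Omega_n$ consist of the vectors with $\|\xi\|_\infty\le t$ that satisfy the following conditions.

1. Deleting the $j$ largest coordinates in absolute value leaves squared norm $\sigma^2[\{1+j/(ak)\}^{-a}+o(1)]$, uniformly in $j\ge0$.
2. $k\sqrt L/2\le|T(\xi)|\le2k\sqrt L$.
3. For $1\le l\le l^*=\lfloor(\log_2n)/4\rfloor$, at least $N_l=\lceil ck2^{\alpha l/2}\rceil$ coordinates exceed $2^{-l}t$ in absolute value.
4. At least $cn$ coordinates satisfy $0<|\xi_i|\le c_0$.

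By (A.1) and monotonicity, condition 1 holds with probability tending to 1 for a suitable deterministic $o(1)$. The other conditions follow from Chebyshev's inequality when $c$ is small. For condition 3, we use $\bar F(x/2)\ge2^{\alpha/2}\bar F(x)$ for large $x$, and the failure probabilities sum to $O(1/k)$. Conditions 1 and 2 give $\|\xi_{T(\xi)^c}\|=o(\sigma)$.

The measure $\mu$ is at most twice a product measure. Its factors are point masses at 0 on the disclosed coordinates, and the error law conditioned on $[-t,t]$ elsewhere. Fix $\xi\in\Omega_n$, draw $\xi^*$ from $\mu$, and put $d=\xi-\xi^*$.

*Close pairs.* Take $N_l$ coordinates as in condition 3. The probability that $|\xi_i^*|>2^{-l-1}t$ on at least half of them is at most $2^{N_l+1}n^{-\alpha N_l/10}$. Outside that event, $\|d\|^2\ge N_l4^{-l-1}t^2/2$. Therefore
$$\mu\{\|d\|<c2^{-l}\sigma\}\le\exp(-c2^{\alpha l/2}m),\qquad1\le l\le l^*.\tag{B.1}$$
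Condition 4 gives $\mu\{\|d\|\le z\}\le2(Cz)^{cn}$ for small $z$. Since $m=o(n)$ and $\sigma\le n$, we obtain $\int(\sigma/\|d\|)^{2m+2}d\mu\le n^{3m}$.

Now integrate $(\sigma/\|d\|)^{m+1}$ over the dyadic shells in (B.1). Shell $l$ contributes at most $(2^{l+1}/c)^{m+1}\exp(-c2^{\alpha l/2}m)$. By the Cauchy–Schwarz inequality, the innermost ball contributes at most $n^{3m/2}\exp(-cn^{\alpha/8}m)$. Thus, for a small fixed $\zeta>0$ and large $n$,
$$\int(\sigma/\|d\|)^{m+1}1\{\|d\|<\zeta\sigma\}\,d\mu\le e^{-m}.\tag{B.2}$$

*Overlaps.* Rescale so that $\sigma=1$. Write $T=T(\xi)$ and $j=|T\cap T(\xi^*)|$. Since $|T|=o(m)$ and $2\bar F(t_0)\le m/n$,
$$\mu\{j\ge uk\}\le2^{|T|+1}(m/n)^{uk}=\exp\{-um/2+o(m)\}.\tag{B.3}$$
Also $|\xi'\xi^*|\le j/k+o(1)$, so $|\xi'\xi^*|>\delta$ implies $j/k\ge\delta/2$. Restricting $d$ to $T\setminus T(\xi^*)$ and using condition 1 gives
$$\|d_T\|^2\ge\{1+j/(ak)\}^{-a}-o(1).\tag{B.4}$$

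*A smoothed posterior.* Let $\varphi_v$ be the $\mathrm N(0,vI_m)$ density. Draw $\xi$ from $\mu$, and let $z$ be $A\xi$ plus independent noise with density $\varphi_v$. Given $A$, its density is $p_A(z)=\int\varphi_v(z-A\xi^*)\mu(d\xi^*)$.

Fix a small $\eta>0$, and put $q=(2\pi e)^{-m/2}e^{-\eta m}$. The ball of squared radius $(1+\eta)m$ has volume at most $\{2\pi e(1+\eta)\}^{m/2}$. Hence, for $v\le\eta/2$,
$$P\{p_A(z)<q\}\le P\{\|z\|^2>(1+\eta)m\}+e^{-\eta m/2}\le e^{-cm}.\tag{B.5}$$

Now draw $\xi^*$ from the posterior given $(A,z)$. For any nonnegative function $\Gamma$ of $(A,\xi,\xi^*)$, Bayes's formula and integration over the noise give
$$\mathrm E[\Gamma;\,p_A(z)\ge q]\le q^{-1}\iint\mathrm E_A[\Gamma\varphi_{2v}(Ad)]\,\mu(d\xi)\mu(d\xi^*).\tag{B.6}$$
Let $\mathcal G$ be the event that the smallest squared singular value of the submatrix $A_T$ is at least $(1-\eta)m$. By Fact 2, $P(\mathcal G^c)\le e^{-cm}$. We have
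$$\mathrm E_A\varphi_{2v}(Ad)\le(2\pi\|d\|^2)^{-m/2},\qquad\mathrm E_A[\varphi_{2v}(Ad);\mathcal G]\le\{2\pi e(1-\eta)\|d_T\|^2\}^{-m/2}.\tag{B.7}$$
For the second bound, integrate out $A_{T^c}$ and use $\sup_s\varphi_s(w)=(2\pi e\|w\|^2/m)^{-m/2}$.

Take $\Gamma=(1+1/\|d\|)1\{|\xi'\xi^*|>\delta\}$, and divide the left side of (B.6) into four parts.

(a) The part with $\|d\|<\zeta$ is at most $2e^{(\eta-1/2)m}$, by (B.2) and the first bound in (B.7).

(b) The part with $\|d\|\ge\zeta$ and $j\ge Kk$ is at most $\zeta^{-m}\exp\{(1/2+\eta-K/2)m+o(m)\}$, by (B.3). It is exponentially small for a large fixed $K$.

(c) The part with $\|d\|\ge\zeta$ on $\mathcal G^c$ is at most $(1+1/\zeta)P(\mathcal G^c)$.

(d) On the remainder, $u=j/k$ lies in $[\delta/2,K]$. By (B.3), (B.4), and (B.7), each value of $j$ contributes at most
$$\exp\Big[\frac m2\big\{a\log(1+u/a)-u+2\eta-\log(1-\eta)+o(1)\big\}\Big].$$
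The function $u-a\log(1+u/a)$ is positive and increasing for $u>0$. The sum over $j$ is therefore exponentially small when $\eta$ is small enough.

Markov's inequality and (B.5) now prove the lemma for the smoothed posterior, uniformly in small $v$.

*Removing the noise.* Realize the noise as a Brownian motion at time $v$. The posterior given $(A,z)$ is also the posterior given $A$ and the observations at all times at least $v$. By martingale convergence, it converges weakly to $\hat\mu$, almost surely, along any sequence $v\downarrow0$. The kernel defining $\mathcal E_\delta$ is nonnegative and lower semicontinuous. Hence $\mathcal E_\delta$ is at most the lower limit of its smoothed versions, and Fatou's lemma transfers the probability bound. ∎

## APPENDIX C: PROOF OF THEOREM 1

*Reduction.* Columns whose coefficients are fixed at 0 supply only independent randomization. We may therefore reduce $p$ and assume that $m/m_n\to\kappa$, with $\vartheta=\kappa^{1/\alpha}\in(1/2,1)$. Disclose $\epsilon-\xi$ and subtract it from $y$. At a cost of $o(1)$ in probability, we may assume that $\xi$ has one of the laws $\mu$ of Lemma 1.

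Divide $y$, $\xi$, $\beta$, and $b$ by $\sigma$, and put $\ell=\sqrt{2\log m}$. Then (2) becomes
$$b\sqrt{nm}\sim2\vartheta\ell.\tag{C.1}$$
Fix $s\in(\vartheta,1)$, and put $\eta=(s^2-\vartheta^2)/5$.

Let $J=\lfloor m/\log m\rfloor$, and give the coefficients independent priors. For $j\le J$, let $\beta_j$ be 0 with probability $1/2$ and uniform on $[b,4b]$ otherwise. For $j>J$, let $\beta_j$ be uniform on $[R,2R]$. It suffices to show that the success probability under this prior tends to 0.

Write $X_j$ for column $j$, and let $V_0$ be the orthogonal complement of the last $p-J$ columns. Regressing $y$ on these columns gives their coefficients plus a shift whose law does not depend on $R$. For fixed $n$ and $R\to\infty$, this regression vector becomes independent of $(X,\xi,\beta_1,\dots,\beta_J)$ in total variation. Taking $R=R_n$ large, we need only consider randomized selectors based on
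$$X\quad\text{and}\quad P_{V_0}\Big(\xi+\sum_{j\le J}X_j\beta_j\Big).\tag{C.2}$$

*One coefficient.* Fix $j\le J$. Put $v=P_{V_0}X_j$ and $V=V_0\cap v^\perp$. The space $V$ is uniform and has dimension $m+J-1\sim m$. Given $V$, the vector $v/\|v\|$ is uniform on the unit sphere of $V^\perp$.

Take independent auxiliary variables $g_0\sim\mathrm N(0,I_n)$ and $\chi>0$, with $\chi^2$ chi-squared on $\dim V^\perp$ degrees of freedom. Then
$$g=\chi v/\|v\|+P_Vg_0$$
is standard normal and independent of $(V,\xi)$.

Let $\mathcal F_j$ be generated by $X$, $g$, $P_V\xi$, the selector's randomization, and the $\beta_i$ with $i\le J$ and $i\ne j$. Because $V$ and $g$ span $V_0$, the data (C.2) are determined by $\mathcal F_j$ and
$$W=g'\xi+\omega\beta_j,\qquad\omega=\chi\|v\|.$$
Given $\mathcal F_j$, the law of $\xi$ is $\hat\mu$. Let $\nu$ be the resulting law of $g'\xi$. If $\beta_j=0$, then $W$ has law $\nu$. If $\beta_j\ne0$, it has density
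$$f_1(w)=\nu[w-4\omega b,\ w-\omega b]/(3\omega b).$$
Define $f_0(w)=\liminf_{h\downarrow0}\nu[w-h,w+h]/(2h)$. We use the following fact (Mattila 1995, lemma 2.13): if $f_0\le K$ on a Borel set $D$, then $\nu(D)$ is at most $K$ times the Lebesgue measure of $D$.

*An upper bound on $f_0$.* We adapt the energy argument for random projections (Mattila 1995, chap. 9). Let $w_0=\{s-o(1)\}\ell$, and condition on a value of $\hat\mu$ with $\mathcal E_\delta\le e^{-cm}$. With $d=\xi_1-\xi_2$, Fatou's lemma gives
$$\mathrm E[f_0(g'\xi);\,g'\xi>w_0\mid\hat\mu]\le\liminf_{h\downarrow0}\iint\frac{P_g(|g'd|\le h,\ g'\xi_1>w_0)}{2h}\,\hat\mu(d\xi_1)\hat\mu(d\xi_2).$$
The integrand is at most $1/\|d\|$, so pairs with $|\xi_1'\xi_2|>\delta$ contribute at most $e^{-cm}$.

The other pairs have $\|d\|\ge1$ when $\delta$ is small. Given $g'd=0$, the variable $g'\xi_1=g'(\xi_1+\xi_2)/2$ is centered normal with variance at most $(1+2\delta)/2$. By dominated convergence, these pairs contribute at most $\exp\{-w_0^2/(1+2\delta)\}$. For small $\delta$, the total is at most $m^{-2s^2+\eta}$. Hence
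$$P\{g'\xi>w_0,\ f_0(g'\xi)>m^{-s^2+2\eta}\}\le m^{-s^2-\eta}+e^{-cm}.\tag{C.3}$$

*A lower bound on the tail of $\nu$.* Draw $K=\lfloor m^{\vartheta^2+\eta}/2\rfloor$ vectors $\xi_i$ independently from $\hat\mu$, and independently of $g$. By Lemma 1, except with exponentially small probability, the normal variables $-g'\xi_i/\|\xi_i\|$ have conditional correlations at most $2\delta$. Slepian's inequality then shows that their maximum is stochastically at least
$$\sqrt{2\delta}\,Y_0+\sqrt{1-2\delta}\,\max_{1\le i\le K}Y_i,$$
where the $Y_i$ are iid $\mathrm N(0,1)$.

We have $\max_iY_i\ge\ell\sqrt{\vartheta^2+\eta/2}$ and $Y_0\ge-2\ell$ with probability $1-o(1/m)$. For small $\delta$, it follows that some $g'\xi_i$ is below $-\vartheta\ell$ with this probability. A union bound shows that none is below $-2\ell$, again with probability $1-o(1/m)$. On the other hand, an interval of $\nu$-measure at most $1/(2K)$ is missed by all $K$ draws with conditional probability at least $1/2$. Therefore
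$$P\{\nu[-2\ell,-\vartheta\ell]<m^{-\vartheta^2-\eta}\}=o(1/m).\tag{C.4}$$

*Some zero coefficient looks nonzero.* Define
$$B_j=\{f_0(W)\le m^{-s^2+2\eta},\ f_1(W)\ge m^{-\vartheta^2-2\eta}\},$$
where $W$, $f_0$, and $f_1$ are those constructed for $j$. The variables $Z_j=X_j'P_{V_0}\xi/\|P_{V_0}\xi\|$, $j\le J$, are iid $\mathrm N(0,1)$. Hence the events
$$E_j=\{\beta_j=0,\ s\ell\le Z_j\le s\ell+1\}$$
are independent, each with probability $m^{-s^2+o(1)}$. Since $s<1$, the number that occur is $\{1+o_p(1)\}JP(E_1)$, and $JP(E_1)\to\infty$.

Outside an event of probability $o(1/m)$, chi-squared and normal tail bounds give
$$\chi\sim\sqrt n,\qquad\|v\|\sim\sqrt m,\qquad\|P_{V_0}\xi\|\sim\sqrt{m/n},\qquad|g_0'P_V\xi|=o(\ell).$$
On $E_j$ these relations and (C.1) imply $W\sim s\ell$ and $\omega b\sim2\vartheta\ell$. The interval $[W-4\omega b,W-\omega b]$ then contains $[-2\ell,-\vartheta\ell]$. By (C.3) and (C.4),
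$$P(E_j\setminus B_j)\le m^{-s^2-\eta}+o(1/m)=o\{P(E_j)\}.$$
Markov's inequality shows that, with probability tending to 1, $B_j\cap\{\beta_j=0\}$ occurs for some $j\le J$.

*Conclusion.* Given $\mathcal F_j$, the event $\{\hat S=S\setminus\{j\}\}$ depends only on $W$. The two bounds defining $B_j$ have ratio $m^{-\eta}$. The fact quoted from Mattila therefore gives
$$P(\hat S=S,\ \beta_j=0,\ B_j)\le m^{-\eta}P(\hat S=S\setminus\{j\},\ \beta_j\ne0).$$
The events on the right are disjoint as $j$ varies. Summing yields $P(\hat S=S)\le m^{-\eta}+o(1)$, uniformly over selectors. ∎

## APPENDIX D: PROOF OF THEOREM 2

By equivariance, $\Delta=\bar\beta-\beta$ is spherically symmetric, and
$$\Delta=X^+\xi+w,\qquad w=\bar\beta(X,\epsilon-\xi+P_V\xi).$$
Condition as in Lemma 1, and draw a fixed number $K$ of independent vectors $\xi_i$ from $\hat\mu$. Their differences lie in $V^\perp$. By Lemma 1 and Fact 3, the points $X^+\xi_i+w$ have pairwise squared distances $\{2+o_p(1)\}\tau^2$.

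For $K$ points in a ball of radius $(1-\delta)\tau$, the average of these squared distances is at most $2(1-\delta)^2\tau^2K/(K-1)$. Choose $K$ to make this less than $2\tau^2$. Jensen's inequality gives
$$P\{\|\Delta\|\le(1-\delta)\tau\}^K\le P\Big\{\max_i\|X^+\xi_i+w\|\le(1-\delta)\tau\Big\}\to0.$$

Now remove the conditioning, and put $D=\|\Delta\|\sqrt{2(\log p)/p}$. By (2) and $\kappa<\kappa_\alpha$, there is $c>0$ such that $D\ge(1+c)b/2$ with probability tending to 1. By spherical symmetry and normal tail estimates, the points $\Delta_j/D$, for $j\in S$ and separately for $j\notin S$, converge in probability to $[-1,1]$ in Hausdorff distance. Consequently,
$$\max_{j\notin S}|\bar\beta_j|=D+o_p(D),\qquad\min_{j\in S}|\bar\beta_j|=(b-D)_++o_p(D).$$
The first quantity exceeds the second with probability tending to 1. ∎

## APPENDIX E: PROOF OF LEMMA 2

Let $T$ index the $\lceil k\sqrt L\rceil$ largest values of $|\epsilon_i|$. By (A.1), $\|\epsilon_{T^c}\|_\infty=o_p(t)$ and $\|\epsilon_{T^c}\|=o_p(\sigma)$. Let $\mathbb R^D$ denote the vectors supported on $D$. Put $U=\mathbb R^T+\operatorname{span}(\epsilon)$ and $j=\lfloor kL^{-1/4}\rfloor$. Then $\dim U=o(jL)$ and $\log\binom nj\le\{1+o(1)\}jL$.

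*Two uniform bounds.* With probability tending to 1,
$$|v_1'(M-I)v_2|\le C\sqrt{j/k}\,\|v_1\|\|v_2\|\quad\text{for all }v_1,v_2\in U+\mathbb R^D,\ |D|\le2j,\tag{E.1}$$
$$\|\{(M-I)v\}_D\|\le\{1+o(1)\}\sqrt{j/k}\,\|v\|\quad\text{for all }v\in U,\ |D|=j.\tag{E.2}$$

First replace $M$ by $A'A/m$. Then (E.1) follows from Fact 2 and a union bound. For (E.2), take unit vectors $v\in U$ and $w\in\mathbb R^D$, and write
$$w'(A'A/m-I)v=(P_Uw)'(A'A/m-I)v+(AP_{U^\perp}w)'Av/m.$$
The first term is uniformly $O(\sqrt{\dim U/m})=o(\sqrt{j/k})$. For the second, condition on the restriction of $A$ to $U$. This term is at most $\{1+o(1)\}m^{-1/2}$ times the norm of a standard Gaussian matrix with at most $\dim U$ rows and $j$ columns. By Fact 2 and a union bound over $D$, these norms are at most $\{1+o(1)\}\sqrt{2jL}$. This gives (E.2).

Finally, $P_V=A'(AA')^{-1}A$, and $\|n(AA')^{-1}-I\|=O_p(\sqrt{m/n})=o_p(\sqrt{j/k})$. Both bounds therefore hold for $M$.

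*Induction.* Work on an event of probability tending to 1 on which these bounds, (A.2), and the bounds on $\epsilon_{T^c}$ hold with deterministic $o(1)$ terms. We claim that for every $l\ge1$,
$$h_l\ge t,\qquad u_{l-1}\text{ has fewer than }j\text{ nonzero entries off }T,\qquad\|(u_{l-1})_{T^c}\|\le2\sqrt j\,h_l.\tag{E.3}$$
For $l=1$, this follows from $\rho(0)\sim\|\epsilon\|\ge G(t)^{1/2}\sim\sigma$.

Assume (E.3) for $l$. Write $h=h_l$, $d=\epsilon-u_{l-1}$, and $w=(M-I)d$, so that $u_l=H_h(\epsilon+w)$. By (E.1),
$$\|d\|\sim\rho(u_{l-1})\le\sqrt k\,h/(1+\gamma).$$
Apply (E.2) to $\epsilon-(u_{l-1})_T\in U$, and apply (E.1) to $(u_{l-1})_{T^c}$. For every $D\subset T^c$ of size $j$, we obtain
$$\|(\epsilon+w)_D\|\le\{(1+\gamma)^{-1}+o(1)\}\sqrt j\,h<\sqrt j\,h.$$
Thus fewer than $j$ coordinates off $T$ survive the thresholding. Their norm is at most $\sqrt j\,h\le2\sqrt j\,h_{l+1}$.

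On $T$, (E.1) gives $\|w_T\|\le C\sqrt j\,h$. With $\eta=L^{-1/16}$, only $o(k)$ coordinates in $T$ have $|w_i|>\eta h$. Since $|\epsilon_i-u_{l,i}|\le h+|w_i|$, they contribute $o(kh^2)$ to $\|\epsilon-u_l\|^2$. At any other coordinate of $T$, the difference $\epsilon_i-u_{l,i}$ equals $\epsilon_i$ if $|\epsilon_i|\le(1-\eta)h$, equals $-w_i$ if $|\epsilon_i|>(1+\eta)h$, and equals one of these two values in between. The coordinates off $T$ contribute $o(kh^2)$. By (A.2),
$$\|\epsilon-u_l\|^2=kh_l^2\{(t/h_l)^\alpha+o(1)\},\tag{E.4}$$
where the remainder is uniform in $l$.

Put $z_l=\log[h_l/\{(1+\gamma)^{2/\alpha}t\}]$. By (E.1) and (E.4),
$$z_{l+1}=z_l-\min\{\log2,\ \alpha z_l/2\}+o(1).\tag{E.5}$$
In particular, $z_{l+1}\ge(1-\alpha/2)z_l-o(1)$. This gives $h_{l+1}\ge t$ and completes the induction.

*The limit.* Regular variation gives $z_1=O_p(\log n)$. By (E.5), the sequence enters a fixed bounded interval after $O_p(\log n)$ steps and then contracts geometrically up to an $o(1)$ error. Hence $z_n=o_p(1)$. By (E.4) and (E.1), both $\|\epsilon-u_n\|$ and $\rho(u_n)$ equal $\{(1+\gamma)^a+o_p(1)\}\sigma$. Also $\|P_V(\epsilon-u_n)\|=\sqrt{m/n}\,\rho(u_n)=o_p(\sigma)$. The vector $\epsilon-u_n$ is a function of $(V,\epsilon)$, so Fact 3 applies to $\tilde\beta-\beta=X^+(\epsilon-u_n)$ and proves the lemma. ∎

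## APPENDIX F: PROOF OF THEOREM 3

Consider any sequence $\beta\in\Theta(b)$, with zero coefficients on appended columns. Passing to a subsequence, assume that $m/m_n\to\kappa$, where $(1-6\gamma)^{-2}<\kappa\le\infty$. Put $\Delta=\tilde\beta-\beta$ and $s=(1+\gamma)^a\tau/\sqrt p$.

By Fact 3, we can write $\Delta=\|\Delta\|Z/\|Z\|$ with $Z\sim\mathrm N(0,I_p)$. By (2), $s\sqrt{\log n}=O(1)$. Lemma 2 then gives
$$\|\Delta\|_\infty=O_p(1),\qquad\|\Delta-sZ\|_\infty=o_p(1).\tag{F.1}$$

*Counting mistakes.* Call $j$ *bad* if $|\Delta_j|\ge\big||\beta_j|-b/2\big|$, and let $N_0$ count the bad coordinates. Any other coordinate is classified correctly by the threshold $b/2$. It also satisfies $\psi_j\Delta_j\ge\gamma b$ whenever $\psi_j\ne0$.

Let $d_j$ be the distance from $\beta_j$ to $D=\{x:2\gamma b<|x|<(1-2\gamma)b\}$. Put $\bar N=\sum_j\bar\Phi(d_j/s)$, where $\bar\Phi$ is the standard normal upper tail. We use the inequality $\bar\Phi(x+z)\le\bar\Phi(x)e^{-z^2/2}$ for $x,z\ge0$.

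The events $\{\beta_j+sZ_j\in D\}$ are independent and have probabilities at least $\bar\Phi(d_j/s)/2$. When $\|\Delta-sZ\|_\infty<\gamma b$, each implies $\psi_j\ne0$. Chebyshev's inequality gives $\bar N=O_p(N+1)$. Under the same condition, a bad coordinate satisfies $|sZ_j|\ge d_j+(1/2-3\gamma)b$. Markov's inequality therefore gives
$$N_0=O_p\Big[(N+1)\exp\Big\{-\frac{(1-6\gamma)^2b^2}{8s^2}\Big\}\Big]=O_p\{(N+1)m^{-1-c}\}.\tag{F.2}$$
The last step uses (2) and $\kappa(1-6\gamma)^\alpha(1+\gamma)^{\alpha-2}\ge\kappa(1-6\gamma)^2>1$.

On $\{N\le m\log n\}$, (F.2) shows that there are no bad coordinates, except with probability tending to 0. It remains to treat $\{N>m\log n\}$, and the next estimates are made on that event.

*Accuracy of the correction.* Put $\theta=\Delta/\|\Delta\|$, and write $\psi=q\theta+\phi$ with $\phi\perp\theta$. By (F.1) and (F.2), outside an event of vanishing probability,
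$$\psi'\Delta\ge\gamma b(N-N_0)-N_0\|\Delta\|_\infty\ge\gamma bN/2.$$
Because $\|\Delta\|=o_p(\sqrt p)$, we may assume that $q\ge N/\sqrt p$. We claim that
$$w=\Pi\psi/q-\theta=(\Pi\theta-\theta)+\Pi\phi/q$$
satisfies
$$\|w\|=o_p(1),\qquad\|w\|_\infty=o_p(\delta_p),\qquad\text{where }\delta_p=\sqrt{(\log p)/p}.\tag{F.3}$$

A uniform unit vector in any subspace of $\mathbb R^p$ of dimension at least $p-2$ has maximum norm $O_p(\delta_p)$. By Fact 3, $\Pi\theta-\theta$ is spherically symmetric and has norm $O_p(\sqrt{m/r})=o_p(1)$. It therefore obeys both bounds in (F.3).

Given $\Delta$, the vector $\phi$ is fixed, and the law of $\Pi$ is invariant under rotations that fix $\theta$. We may assume $\phi\ne0$. Then
$$\mathrm E(\|\Pi\phi\|^2\mid\Delta)\le r\|\phi\|^2/(p-1),$$
so $\|\Pi\phi\|/q=O_p(\sqrt{r/N})=o_p(1)$.

Split $\Pi\phi/q$ into its components along $\theta$, along $\phi$, and orthogonal to both. The first has maximum norm $o_p(\delta_p)$. So does the third, which is conditionally spherical in a subspace of dimension $p-2$. The second equals
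$$\frac{\|\Pi\phi\|^2}{\|\phi\|^2}\,(\psi/q-\theta).$$
Its maximum norm is $O_p(r/p)(\sqrt p/N+\|\theta\|_\infty)=o_p(\delta_p)$. This proves (F.3).

By Lemma 2, $\hat\tau/\|\Delta\|\to_p1$. Hence
$$\|\check\beta-\beta\|_\infty=\Big\|\,\|\Delta\|\theta-\hat\tau\frac{\theta+w}{\|\theta+w\|}\Big\|_\infty=o_p(\tau\delta_p)=o_p(1).$$

*The LAD-lasso fit.* Combining the two cases, with probability tending to 1 we have $\lambda_j=0$ on $S$ and $\lambda_j=2$ off $S$. Also $\max_j\sum_i|x_{ij}|<2n$ with probability tending to 1. Setting any nonzero coefficient off $S$ to 0 then strictly reduces $Q$. The minimizers of $Q$ are therefore exactly the LAD fits under the true model.

A basic fit has the form $\beta_S+X_{I,S}^{-1}\epsilon_I$ for a set $I$ of $|S|$ observations. The norm of $X_{I,S}$ is continuously distributed and independent of its direction, so no coordinate of $X_{I,S}^{-1}\epsilon_I$ has an atom away from 0. Almost surely, then, every basic fit has support $S$. Since the sequence $\beta$ was arbitrary, the conclusion is uniform over $\Theta(b)$. ∎
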